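# The critical order of generalized maximum composite likelihood estimators for determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite likelihood of a determinantal point process can be built from the $p$-tuples of points lying within distance $r$ of one of them, and its score is exactly unbiased for every $p$. We ask how large $p$ may be, and whether a large $p$ helps. Let $V$ be the observed volume and $v$ the volume of a ball of radius $r$, where $v=o(V)$ and $v$ outgrows every power of $\log V$. All orders $p=o(\sqrt v)$ give asymptotically the same estimator as pairs. Orders comparable to $\sqrt v$ inflate the variance. Larger orders lose the rate $\sqrt V$, by an exponent that we determine. Beyond an explicit critical order $p_c\asymp\sqrt{v\log(V/v)}$, the error is dominated by a deterministic bias proportional to $p-p_c$. The results cover the Gaussian, Laplace and Cauchy kernels.

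## 1 Introduction

Determinantal point processes (DPPs), which go back to Macchi (1975), are standard models for repulsive point patterns; see Lavancier, Møller and Rubak (2015). They are often fitted from pairs of points, for example by the composite likelihood of Guan (2006). Lavancier, Poinas and Waagepetersen (2021) proved asymptotic normality for general estimating functions of fixed order and fixed range.

Fujimori, Sakamoto and Shimizu (2019) used the explicit joint intensities of a DPP to define a composite likelihood estimator of every order $p$. Their theory keeps $p$ and the range $r$ fixed. Their simulations take $p=2$ and let $r$ grow with the window, and they suggest that a higher order may help with parameters that pairs estimate poorly. Such gains have been observed for max-stable processes (Castruccio, Huser and Genton, 2016). We know of no result describing how the DPP estimator depends on $p$.

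This paper describes that dependence for growing ranges. Let $\lambda$ be the intensity and $\sigma^2$ the limiting variance of the number of points per unit volume. Put
$$M=\frac Vv,\qquad h=\sqrt{2\log M},\qquad \beta=\frac{(p-1)\sigma}{\lambda\sqrt v},\qquad p_c=\frac{\lambda}{\sigma}\,h\sqrt v. \tag{1.1}$$
There is an explicit vector $b$, nonzero for the usual models, such that the following holds for $p\le v^{1-\delta}$, with any fixed $\delta>0$.

| Order | Estimation error |
|---|---|
| $p=o(\sqrt v)$ | that of the pairwise estimator, up to $o_P(V^{-1/2})$ |
| $p\asymp\sqrt v$ | asymptotically normal at rate $\sqrt V$, with a larger covariance |
| $\sqrt v\ll p\le p_c$ | of size $V^{-1/2}\exp\{\beta^2/2-(\beta-h/2)_+^2+o_P(\beta^2)\}$ |
| $p>p_c$ | $(p-p_c)\,b/v+o_P(p/v)$ |

The mechanism is as follows. A typical ball yields an estimate with bias about $pb/v$. The composite likelihood weights each ball by its number of $p$-tuples, which favours crowded balls, and in expectation this cancels the bias exactly. For $p>p_c$, the balls responsible for the cancellation are too rare to occur in the sample.

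The transitions at $\beta=h/2$ and $\beta=h$ are those of the random energy model of Derrida (1981). We borrow the truncation ideas developed for that model by Bovier, Kurkova and Löwe (2002) and Ben Arous, Bogachev and Molchanov (2005). A square-root threshold is also familiar for elementary symmetric polynomials of growing order (van Es and Helmers, 1988). Here the weights are dependent, they are correlated with the scores, and the score of a tuple is a large, nearly singular determinantal expression. Fixed $r$ is not covered, and we make no claim about it.

Section 2 gives the assumptions and two lemmas. Section 3 defines the estimator, expands its score and proves consistency. Section 4 establishes the table, and Section 5 treats examples.

Throughout, $\partial$ denotes differentiation in the parameter $\alpha$. The constants $A$ (large) and $c$ (small) are positive and may change from line to line, and $\lesssim$ means $\le A\times$. We write $(N)_k=N(N-1)\cdots(N-k+1)$, and $\sum^{\ne}$ for a sum over ordered tuples of distinct points.

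## 2 Determinantal point processes

Let $\Theta\subset\mathbb R^q$ be compact and convex, with $\alpha_0$ in its interior. For finite $S\subset\mathbb R^d$, let $[C_\alpha](S)=(C_\alpha(x-y))_{x,y\in S}$. The process $X$ has joint intensities $\lambda^{\#S}\det[C_{\alpha_0}](S)$. Put
$$L_\alpha(S)=\log\det[C_\alpha](S),\qquad g_\alpha=1-C_\alpha^2,\qquad \psi_\alpha=\partial\log g_\alpha,$$
$$m(\alpha)=\int\partial g_\alpha,\qquad c_2(\alpha)=\int C_\alpha^2,\qquad c_3(\alpha)=\int C_\alpha\,(C_\alpha*C_\alpha).$$
The parameter is omitted when it equals $\alpha_0$. Define
$$H=\int\psi\psi^\top g,\qquad \sigma^2=\lambda-\lambda^2c_2,\qquad b=2H^{-1}\!\int\psi\,C\,(c_2C-C*C),\qquad \mu=\frac{\lambda b}{\sigma}. \tag{2.1}$$

**Assumption 2.1.** The following hold, uniformly in $\alpha\in\Theta$.

(i) $C_\alpha(0)=1$ and $C_\alpha(x)=\int e^{2\pi i x\cdot\omega}f_\alpha(\omega)\,d\omega$, where $f_\alpha\ge0$ is even and bounded away from zero near the origin. Also $\lambda\|f_{\alpha_0}\|_\infty<1$.

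(ii) $C_\alpha(x)$ is three times continuously differentiable in $\alpha$. For some $s>d$ and every multi-index $e$, we have $|\partial^j\partial_x^eC_\alpha(x)|\le A_e|x|^{-s}$ for $|x|\ge1$ and $j\le3$.

(iii) For all finite $S$, all $a\in\mathbb R^S$ and $j\le 3$,
$$|a^\top\partial^j[C_\alpha](S)\,a|\le A(\#S)^A\,a^\top[C_\alpha](S)\,a .$$

(iv) $g_\alpha=g$ only for $\alpha=\alpha_0$, and $H$ is positive definite.

This assumption is in force from now on. It gives $\sigma^2>0$, and (iii) bounds the first three derivatives of $L_\alpha(S)$ by a power of $\#S$. Fujimori et al. (2019) instead assume that the determinants are bounded away from zero. That cannot hold for a continuous kernel, so we use none of their results.

We do use two facts from Poinas, Delyon and Lavancier (2019, Section 4.1). Let $U,U'$ be disjoint.

- Increasing functionals of $X\cap U$ and of $X\cap U'$ have nonpositive covariance (negative association).
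- The strong mixing coefficient between $X\cap U$ and $X\cap U'$ is $\lesssim\int_U\int_{U'}C(x-y)^2\,dx\,dy$.

We also use Turán's lemma in the form of Nazarov (1994). If $P$ is a sum of $k$ exponentials with real frequencies and $E$ is a measurable subset of an interval $I$, then $\sup_I|P|\le(A|I|/|E|)^{k-1}\sup_E|P|$. Let $P_a(\omega)=\sum_{x\in S}a_xe^{2\pi ix\cdot\omega}$. Applying the lemma in each coordinate, and using (i), gives
$$|P_a(\omega)|^2\le\{A(1+|\omega|)\}^{2d\#S}\;a^\top[C_\alpha](S)\,a . \tag{2.2}$$
This holds however close together the points of $S$ are.

Let $\operatorname{gap}T$ be the longest edge of a minimal spanning tree of $T$. Equivalently, it is the largest distance between the two parts of a bipartition of $T$. Define $\psi_\alpha(T)$ by Möbius inversion, so that
$$\partial L_\alpha(S)=\sum_{T\subset S,\ \#T\ge2}\psi_\alpha(T).$$
In particular $\psi_\alpha(\{x,y\})=\psi_\alpha(x-y)$.

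**Lemma 2.2.** *For each $k$ there are $A_k,R_k$ with the following property. If $S$ is a union of sets $S_i$ with $\#S_i\le k$ and mutual distances at least $R\ge R_k$, then for $1\le j\le3$,*
$$\Big|\partial^j\Big\{L_\alpha(S)-\sum_iL_\alpha(S_i)\Big\}\Big|\le A_k\sum_{i\ne i'}\operatorname{dist}(S_i,S_{i'})^{-2s}.$$
*Moreover, $|\partial^j\psi_\alpha(T)|\le A_k(1+\operatorname{gap}T)^{-2s}$ for $2\le\#T\le k$ and $j\le2$.*

**Proof.** Fix $i\neq i'$. Let $\chi$ be a smooth function equal to one on the finite set $S_i-S_{i'}$ and supported within distance one of it, with derivatives bounded in terms of $k$. By (ii), the Fourier transform of $F=\chi\,\partial^jC_\alpha$ satisfies
$$|\hat F(\omega)|\le A_k\operatorname{dist}(S_i,S_{i'})^{-s}(1+|\omega|)^{-2dk-d-1}.$$
The bilinear form of the $(i,i')$ block of $\partial^j[C_\alpha](S)$ is $\int\hat F P_a\overline{P_{a'}}$, to which (2.2) applies.

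Now fix $\alpha_1$, and multiply $[C_\alpha](S)$ on both sides by the block diagonal matrix with blocks $[C_{\alpha_1}](S_i)^{-1/2}$. Write the result as $G_\alpha+E_\alpha$, with $G_\alpha$ its block diagonal part. At $\alpha_1$ we have $G=I$, and the derivatives of $G$ are bounded by (iii). By the previous paragraph, the blocks of $E$ and of its derivatives have norm at most $A_k\operatorname{dist}(S_i,S_{i'})^{-s}$. Since $s>d$, Schur's test bounds their operator norms by $A_kR^{-s}\le1/2$.

The expression in braces equals $\log\det(I+J)$, where $J=G^{-1}E$ has trace zero for all $\alpha$. Its derivative is therefore $-\operatorname{tr}\{(I+J)^{-1}J\,\partial J\}$. This expression and its derivatives always contain two factors from among $J$ and its derivatives. Bounding these two factors in Hilbert–Schmidt norm proves the first claim.

For the second claim, use (iii) if $\operatorname{gap}T<R_k$. Otherwise split $T$ across its gap and apply the first claim to each subset of $T$. The additive parts cancel in the Möbius sum. ∎

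We say that a statistic has *size $u$* if it is a sum of boundedly many terms $\sum^{\ne}f(x_1,\dots,x_j)$ with $j\le3$, where
$$|f|\lesssim(1+\operatorname{gap}\{x_1,\dots,x_j\})^{-(j-1)s},$$
and $f$ vanishes unless one of the points lies in a given set of volume $\lesssim u$. The points may carry i.i.d. marks on which $f$ depends. The next lemma is a standard cumulant estimate; compare Biscio and Lavancier (2016) and Fenzl (2019).

**Lemma 2.3.** *If $F$ has size $u$, its $k$-th cumulant is at most $A^k(k!)^6u$ in modulus. Let $u\to\infty$, fix $\rho>0$, and let $0\le x\le u^{1/100}$.*

(a) *If $\operatorname{Var}F\le\rho^2u$, then $\mathbb P(F-\mathbb EF\ge x\rho\sqrt u)\lesssim e^{-x^2/2}$.*

(b) *If $\operatorname{Var}F/u\to\rho^2$, then $\mathbb P(F-\mathbb EF\ge x\sqrt{\operatorname{Var}F})\sim1-\Phi(x)$ uniformly in $x$, where $\Phi$ is the standard normal distribution function.*

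**Proof.** Expand $\mathbb EF^k$ according to which of the at most $3k$ points coincide, and then expand the determinants over permutations. The terms factor over connected components, so the cumulant is the sum of the connected terms. There are at most $A^k(3k)^{3k}(3k)!$ of these.

Each connected term is bounded by at most $A^k$ integrals over spanning trees, with integrable edge factors $A(1+|x-y|)^{-s}$ and a root in a set of volume $\lesssim u$. This proves the cumulant bound.

Suppose a standardized variable has $k$-th cumulant at most $(k!)^6\Delta^{2-k}$ in modulus for all $k\ge3$. Then its tail is equivalent to the normal tail for $x=o(\Delta^{1/33})$ (Döring, Jansen and Schubert, 2022, Theorem 2.3). Taking $\Delta\asymp\sqrt u$ gives (b). For (a), first add an independent centred Gaussian that raises the variance to $\rho^2u$. ∎

## 3 Composite likelihood estimators of growing order

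### 3.1 Estimation method

Let $D=[0,n]^d$ and $V=n^d$. Let $B_z$ be the ball of radius $r$ centred at $z$, and put $B=B_0$, $v=|B|$, $\ell=\log V$ and $t=p/v$. We assume that, as $n\to\infty$,
$$r=o(n),\qquad \ell=v^{o(1)},\qquad 2\le p\le v^{1-\delta}\quad\text{for some fixed }\delta>0 . \tag{3.1}$$
Powers of $\ell$ can thus be absorbed into $O(v^{-c})$.

We use the indicator weight of Fujimori et al. (2019) with the usual border correction. That is, $X$ is observed on the $r$-neighbourhood $D\oplus r$, and the first point of each tuple lies in $D$. The intensity cancels from their criterion.

**Definition 3.1.** The estimator $\hat\alpha^{(p)}$ is any measurable maximizer over $\Theta$ of
$$CL^{(p)}(\alpha)=\sum^{\ne}_{x_1\in X\cap D,\ x_2,\dots,x_p\in X\cap B_{x_1}}\big\{L_\alpha(\{x_1,\dots,x_p\})-\log Z_{p-1}(\alpha)\big\},$$
where $Z_j(\alpha)=v^{-j}\int_{B^j}\det[C_\alpha](\{0,y_1,\dots,y_j\})\,dy$.

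Put $N_z=\#(X\cap B_z)$. For $x\in X\cap D$, let $S_x$ consist of $x$ and $p-1$ other points drawn uniformly without replacement from $X\cap B_x$. Define
$$W_x=e^{-\beta^2/2}\frac{(N_x-1)_{p-1}}{(\lambda v-1)_{p-1}},\qquad u_x(\alpha)=\frac{v}{\binom p2}\Big\{\mathbb E[\partial L_\alpha(S_x)\mid X]-\partial\log Z_{p-1}(\alpha)\Big\},$$
with $u_x=0$ if $N_x<p$. Then $\partial CL^{(p)}$ is a positive constant times $\sum_xW_xu_x$.

### 3.2 Local statistics

For a ball or cube $U$, let $N(U)=\#(X\cap U)$ and $P(U)=\sum^{\ne}_{x,y\in X\cap U}\psi(x-y)$. Set
$$\xi(U)=\frac{N(U)-\lambda|U|}{\sigma\sqrt{|U|}},\qquad \eta(U)=\frac{H^{-1}}{\sqrt{|U|}}\Big\{\frac{P(U)-\mathbb EP(U)}{\lambda^2}-2m\,\frac{N(U)-\lambda|U|}{\lambda}\Big\}.$$
Apply dominated convergence to the connected terms in Lemma 2.3. As $|U|\to\infty$, the pair $(\xi,\eta)$ is asymptotically normal, with
$$\operatorname{Var}\xi\to1,\qquad \operatorname{Var}\eta\to\Gamma,\qquad \operatorname{Cov}(\eta,\xi)\to-\mu . \tag{3.2}$$
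This defines $\Gamma$. The last limit follows from (2.1) and
$$|U|^{-1}\operatorname{Cov}(P(U),N(U))\to2\lambda^2m-2\lambda^3\int\psi\,\{c_2-C\,(C*C)\}.$$
Two translates of a ball are likewise jointly asymptotically normal. Their cross-covariance is (3.2) multiplied by the fraction of overlap.

Write $\xi_z=\xi(B_z)$, $\eta_z=\eta(B_z)$ and $\zeta_z=\eta_z+\mu\xi_z$. Then $\zeta_z$ and $\xi_z$ are asymptotically uncorrelated. Let $P^{(2)}_z(\alpha)$ and $P^{(3)}_z(\alpha)$ be the sums of $\psi_\alpha(T)$ over ordered pairs and ordered triples in $X\cap B_z$. Let
$$P_x^\circ(\alpha)=\sum_{y\in X\cap B_x\setminus\{x\}}\psi_\alpha(x-y).$$

Divide $D$ into congruent cubic *cells* $Q_j$ of side $n/\lfloor n/r\rfloor$, indexed by points $j\in\mathbb Z^d$. There are $\asymp M$ cells. Divide each cell into congruent *small cubes* of side $\asymp r^{3/4}$. Let $\mathcal G_j$ be the event that the following four conditions hold. Functions of $\alpha$ are measured in the norm of $C^1(\Theta)$.

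- **(G1)** Each unit lattice cube contains at most $\ell$ points of $X\cap(Q_j\oplus r)$.
- **(G2)** For all $z\in Q_j$, the statistics $N_z,P_z^{(2)},P_z^{(3)}$ are within $A\ell\sqrt v$ of their means.
- **(G3)** $|\xi_z-\xi_{z'}|+|\eta_z-\eta_{z'}|\le v^{-c}$ whenever $z,z'\in Q_j$ are at most two small-cube diameters apart.
- **(G4)** For each small cube $I\subset Q_j$, we have $N(I)=\lambda|I|(1+O(v^{-c}))$ and $\sum_{x\in X\cap I}P^\circ_x(\alpha)=\lambda^2|I|\{\int\psi_\alpha g+O(v^{-c})\}$.

The event $\mathcal G_j$ depends only on $X\cap(Q_j\oplus r)$.

**Lemma 3.2.** *For every $k$, $\mathbb P(\mathcal G_j^c)=O(V^{-k})$. Moreover:*

(a) *Fix $e\in\mathbb R^{1+q}$ and $\varepsilon>0$, and let $\rho_e^2$ be the limiting variance of $e\cdot(\xi_z,\eta_z)$. For all $x\ge0$,*
$$\mathbb P\Big(\mathcal G_j,\ \sup_{z\in Q_j}e\cdot(\xi_z,\eta_z)\ge x\Big)\le A_\varepsilon\exp\{-x^2/(2\rho_e^2+\varepsilon)\}.$$

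*Suppose now that $\beta\to\infty$ and $\beta=O(h)$, and fix $a,\varepsilon>0$.*

(b) *The probability that some $z\in Q_j$ has $\xi_z\ge a\beta$ and $|\zeta_z|\ge\varepsilon\beta$ is at most $\exp\{-\beta^2(a^2/2+c\varepsilon^2+o(1))\}$.*

(c) *Let $\mathcal J$ be the set of cell indices in $10\mathbb Z^d$, and suppose $a<\liminf h/\beta$. There are cubes $Q_j'\subset Q_j$ of volume $ve^{-o(\beta^2)}$ such that, with probability tending to one,*
$$\#\{j\in\mathcal J:\ \xi_z\ge a\beta\text{ for all }z\in Q'_j\}\ge M\exp\{-\beta^2(a^2/2+o(1))\}.$$

**Proof.** By Hadamard's inequality, a set of bounded volume contains more than $\ell$ points with probability at most $A^\ell/\lfloor\ell\rfloor!$. This gives (G1).

For (G2)–(G4), apply Lemma 2.3(a) with $x=\ell$, on nets of mesh $r^{-d}$ in $z$ and $1/v$ in $\alpha$. The statistics in these three conditions have sizes $v$, $vr^{-1/4}$ and $|I|$ respectively. Passing to a net changes each sum by $O(\ell^3)$. For $\alpha$ this follows from Lemma 2.2 and (G1). For $z$, the ball changes only inside a shell of bounded volume, and we may assume that this shell holds at most $\ell$ points.

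The increments of $N_z$ and $P(B_z)$ over a distance $\varepsilon2^{-i}r$ have size $\varepsilon2^{-i}v$. Chain dyadically down to the scale $r^{3/4}$, using Lemma 2.3(a) at level $y+Ai$ in step $i$, and finish with (G3). For a cube $Q'\subset Q_j$ of side $\varepsilon r$, with $\varepsilon$ small and fixed, this gives
$$\mathbb P\big(\mathcal G_j,\ \operatorname{osc}_{Q'}(\xi,\eta)>x\big)\lesssim\exp\{-x^2/(A\varepsilon)\},\qquad x\ge1. \tag{3.3}$$
Levels $x\gg\ell$ need no argument, because of (G2). Covering $Q_j$ by such cubes and applying Lemma 2.3(a) at their centres proves (a).

For (b), apply (a) to $a\xi_z\pm(\varepsilon/A)\zeta_z^{(i)}$ for each coordinate $i$. The event $\mathcal G_j^c$ is negligible here because $\beta^2\lesssim\ell$.

For (c), apply Lemma 2.3(b) at the centre of $Q_j'$ at level $(a+\varepsilon')\beta$, and subtract (3.3) at level $\varepsilon'\beta$. Then let $\varepsilon'$ and the relative side of $Q_j'$ tend slowly to zero. Each event being counted then has probability at least $\exp\{-\beta^2(a^2/2+o(1))\}$. These events are increasing and depend on disjoint regions, so the variance of the count is at most its mean. The mean diverges, and Chebyshev's inequality applies. ∎

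### 3.3 Expansion of the score and consistency

Put $m_r(\alpha)=v^{-1}\int_{B^2}\partial g_\alpha(x-y)\,dx\,dy$ and
$$3\Delta(\alpha)=\iint\psi_\alpha(\{0,x,y\})\det[C](\{0,x,y\})\,dx\,dy-\partial(2c_3-3c_2^2)(\alpha).$$

**Proposition 3.3.** *We have $\Delta(\alpha_0)=Hb$. On $\mathcal G_j$, for $x\in X\cap Q_j$, the following holds in $C^1(\Theta)$:*
$$u_x(\alpha)=\frac2p\Big\{\frac{vP_x^\circ(\alpha)}{N_x}-m(\alpha)\Big\}+\Big(1-\frac2p\Big)\Big\{\frac{vP_x^{(2)}(\alpha)}{N_x^2}-m_r(\alpha)\Big\}+t\Delta(\alpha)+O\Big(tv^{-c}+\frac{\ell^3}{v}\Big).$$

**Proof.** *Step 1: only pairs and triples matter.* By (G1) and (G2), for $\rho\ge1$, the conditional expected number of $i$-subsets of $S_x$ with gap at most $\rho$ is at most
$$A_i\,p\,(\ell t\rho^d)^{i-1}. \tag{3.4}$$
Let $R=t^{-1/s}$ and $\iota=tR^d=t^{1-d/s}$, so that $\iota\le v^{-c}$. Form clusters by joining points of $S_x$ at distance less than $R$.

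By (3.4), a cluster with more than $k$ points occurs with probability at most $A_kp(\ell\iota)^k$. For large fixed $k$ this is smaller than any prescribed power of $1/v$. By (iii), this event is then negligible.

Off this event, Lemma 2.2 shows that $\partial L_\alpha(S_x)-\sum_{\#T\in\{2,3\}}\psi_\alpha(T)$ is bounded in $C^1(\Theta)$ by a constant times $\sum(1+\operatorname{gap}T)^{-2s}$. The last sum runs over three kinds of subsets of $S_x$:

- pairs with gap at least $R$;
- triples with gap at least $R$;
- sets of $4,\dots,k$ points with gap at most $kR$.

Summing (3.4) over dyadic $\rho$ bounds their expected contributions by constant multiples of
$$p\ell tR^{d-2s}=p\ell t^2\iota,\qquad p\ell^2t^2R^{2d-2s}=p\ell^2t^2\iota^2,\qquad p\ell^kt^2\iota,$$
respectively. After multiplication by $v/\binom p2$, all three are $O(tv^{-c})$.

The pairs of $S_x$ contribute exactly
$$(p-1)\frac{P^\circ_x}{N_x-1}+\binom{p-1}2\frac{P^{(2)}_x-2P^\circ_x}{(N_x-1)_2}.$$
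The triples contribute $\binom{p-1}3P_x^{(3)}/(N_x-1)_3+O(\ell^2t^2)$. By (G2), $P_x^{(3)}/(\lambda^3v)$ is within $O(v^{-c})$ of the double integral in $\Delta$.

*Step 2: the normalizing constant.* Taking a Schur complement, the integrand of $Z_j$ is the determinant of the kernel $C_\alpha(y-y')-C_\alpha(y)C_\alpha(y')$ on $B$. Let $v\tau_k$ be the trace of the $k$-th power of this kernel. Expanding along the cycle through the first point gives Newton's identity
$$Z_j=\sum_{k=1}^j(-1)^{k-1}(j-1)_{k-1}\,v^{1-k}\,\tau_kZ_{j-k},\qquad Z_0=1 .$$

We work in the Banach algebra $C^2(\Theta)$. There $\|\tau_k\|\le A^k$, and
$$\tau_1=1-\frac{c_2}v+O(v^{-2}),\qquad \tau_2=\frac1v\int_{B^2}C_\alpha(x-y)^2\,dx\,dy+O(v^{-1}).$$
Also $\tau_k=c_k+O(v^{-c})$ for $k=2,3$.

Let $\varphi_j=Z_j/Z_{j-1}$. Dividing Newton's identity by $Z_{j-1}$ shows, by induction, that $\|\varphi_j-1\|\lesssim t$ for $j<p$. Substituting back gives $\varphi_j=1-j\tau_2/v+O(t^2+v^{-1})$. Substituting once more gives
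$$\log\varphi_j=\tau_1-1-\frac{(j-1)\tau_2}v+\frac{j^2}{v^2}\Big(\tau_3-\frac32\tau_2^2\Big)+O\Big(t^3+\frac tv\Big).$$
Summing over $j<p$,
$$\frac v{\binom p2}\log Z_{p-1}=-\frac2pc_2-\Big(1-\frac2p\Big)\tau_2+\frac t3(2c_3-3c_2^2)+O(tv^{-c}+v^{-1}).$$
Differentiating and subtracting from Step 1 proves the expansion.

*Step 3: the value at $\alpha_0$.* For a triple, use indices $12,13,23$ for its edges. Its determinant is $G=1-\sum C_{ij}^2+2C_{12}C_{13}C_{23}$. Hence
$$\psi(\{0,x,y\})\,G=2\,\partial(C_{12}C_{13}C_{23})+\sum\psi_{ij}(g_{ij}-G).$$
The integral of the right side is $2\partial c_3+6\int\psi\{c_2-C\,(C*C)\}$. Since $\partial c_2=-\int\psi g$, we obtain $\Delta(\alpha_0)=Hb$. ∎

Put $w_z=\exp(\beta\xi_z-\beta^2/2)$. If $\beta\le\ell^2$, then on $\mathcal G_j$,
$$W_x=e^{-\beta^2/2}\prod_{i=1}^{p-1}\Big(1+\frac{N_x-\lambda v}{\lambda v-i}\Big)=w_x\{1+O(\beta v^{-c})\}. \tag{3.5}$$
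By (G3), the weights are therefore constant on each small cube up to a factor $1+O(\beta v^{-c})$.

**Theorem 3.4.** *Under (3.1), $\hat\alpha^{(p)}\to\alpha_0$ in probability, and*
$$\hat\alpha^{(p)}-\alpha_0=(I+o_P(1))\,H^{-1}\,\frac{\sum_xW_xu_x(\alpha_0)}{\sum_xW_x}.$$

**Proof.** Work on $\bigcap_j\mathcal G_j$. We claim that, in $C^1(\Theta)$,
$$\frac{\sum_x W_xu_x(\alpha)}{\sum_x W_x}\to\int\psi_\alpha(g-g_\alpha).$$
The second pair of braces in Proposition 3.3 has this limit uniformly in $x$, by (G2). If $\beta\le\ell^2$, the weighted average of the first pair has the same limit, by (3.5) and (G4). If $\beta>\ell^2$, the first term is $O(\ell/p)=o(1)$. This proves the claim.

The limit is the gradient of $\int\{g\log(g_\alpha/g)-g_\alpha+g\}$. By (iv), this function has its unique maximum at $\alpha_0$, with Hessian $-H$. Integrating the normalized score along segments gives consistency. The mean value formula for the score then gives the expansion. ∎

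## 4 The critical order

Passing to subsequences, we may assume that $\beta$ and $h/\beta$ converge in $[0,\infty]$. Write $\theta=\lim h/\beta$. Define
$$Y_j=\frac{H^{-1}}{\lambda\sqrt v}\sum_{x\in X\cap Q_j}W_xu_x(\alpha_0),\qquad \Pi_j=\frac1{\lambda v}\sum_{x\in X\cap Q_j}W_x .$$
By Campbell's formula and the definition of $Z_{p-1}$, we have $\mathbb EY_j=0$ exactly. Theorem 3.4 reads
$$\sqrt v\,(\hat\alpha^{(p)}-\alpha_0)=(I+o_P(1))\frac{\sum_jY_j}{\sum_j\Pi_j}. \tag{4.1}$$
On $\mathcal G_j$, Proposition 3.3 and (G2) give
$$\sqrt v\,H^{-1}u_x(\alpha_0)=\Big(1-\frac2p\Big)\eta_x+\beta\mu+\frac{2\sqrt v}pH^{-1}\Big(\frac{vP_x^\circ}{N_x}-m\Big)+O((1+\beta)v^{-c}). \tag{4.2}$$

Suppose $\beta\le\ell^2$. Sum over small cubes, using (3.5), (G3) and (G4). On $\mathcal G_j$ this gives
$$\Pi_j=\frac{1+O(v^{-c})}v\int_{Q_j}w_z\,dz,\qquad Y_j=\frac1v\int_{Q_j}w_z\{\eta_z+\beta\mu+O(v^{-c})\}\,dz . \tag{4.3}$$
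The second formula requires $\lim\beta>0$. In that case $\sqrt v/p$ is bounded, and the third term of (4.2) averages to $O(v^{-c})$. Note that
$$\eta_z+\beta\mu=(\beta-\xi_z)\mu+\zeta_z. \tag{4.4}$$

When $\beta=O(h)$, the events $\mathcal G_j^c$ contribute $O(V^{-k})$, for every $k$, to each moment of $Y_j$ and $\Pi_j$. To see this, note that $|u_x|\le v^A$ and $W_x\le1+e^{At(N_x-\lambda v)}$. Hadamard's inequality gives
$$\mathbb E\sum_{x\in X\cap Q_j}y^{N_x-1}\le\lambda|Q_j|e^{(y-1)\lambda v},\qquad y\ge1 .$$
Hence each moment is at most $v^Ae^{A\beta^2}\le V^A$. The claim follows from Lemma 3.2 and the Cauchy–Schwarz inequality.

Finally, $Y_j$ and $\Pi_j$ depend only on $X\cap(Q_j\oplus r)$. At index distance $k\ge4$, the mixing coefficient of these regions is $O(k^{-2s})$ between boundedly many cells. It is $O(k^{d-2s})$ between one cell and any set of cells. Davydov's covariance inequality therefore gives, for any such local variables $e_j$,
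$$\operatorname{Var}\sum_je_j\lesssim M\max_j\|e_j\|_4^2 . \tag{4.5}$$

### 4.1 Asymptotic normality

Let $\gamma(y)$ be the volume of the intersection of a ball of unit volume with its translate by $y$. Then $\int\gamma=1$.

**Theorem 4.1.** *Assume (3.1).*

(a) *If $p=o(\sqrt v)$, then $\sqrt V(\hat\alpha^{(p)}-\alpha_0)=\eta(D)+o_P(1)\Rightarrow N(0,\Gamma)$. In particular, $\hat\alpha^{(p)}-\hat\alpha^{(2)}=o_P(V^{-1/2})$.*

(b) *If $\beta\to\beta_0\in(0,\infty)$, then $\sqrt V(\hat\alpha^{(p)}-\alpha_0)\Rightarrow N(0,\Gamma(\beta_0))$, where*
$$\Gamma(\beta_0)=\int e^{\beta_0^2\gamma(y)}\big\{\gamma(y)\Gamma+\beta_0^2\gamma(y)^2\mu\mu^\top\big\}\,dy .$$

**Proof.** In both cases, Lemma 3.2(a) shows that the suprema of $w_z$ and $|\eta_z|$ over a cell have bounded moments of all orders on $\mathcal G_j$. Thus (3.2) and (4.3) give $\mathbb E\Pi_j=|Q_j|/v+o(1)$. By (4.5), $\sum\Pi_j/M\to1$ in probability. It remains to study $M^{-1/2}\sum Y_j$.

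(a) Here $\beta\to0$. On $\mathcal G_j$, summing over $x\in X\cap Q_j$,
$$\sum W_x\Big(\frac{vP^\circ_x}{N_x}-m\Big)=\sum\Big(\frac{P^\circ_x}\lambda-m\Big)+\sum(W_x-1)\Big(\frac{P^\circ_x}\lambda-m\Big)-\frac{\sigma}{\lambda^2\sqrt v}\sum W_xP^\circ_x\{\xi_x+O(v^{-c})\}.$$
By (3.5) and (G4), the middle sum is $\lesssim v^{-c}\int_{Q_j}(|w_z-1|+\beta w_z)\,dz$. Its $L^4$ norm on $\mathcal G_j$ is therefore $O(\beta v^{1-c})$. It enters $Y_j$ with a factor of order $1/(p\sqrt v)\asymp1/(\beta v)$, so it is negligible. Consequently, up to $o(1)$ in $L^4$,
$$Y_j=\Big(1-\frac2p\Big)\frac1v\int_{Q_j}\eta_z\,dz+\frac2pH^{-1}\Big\{\frac1{\lambda\sqrt v}\sum_{x\in X\cap Q_j}\Big(\frac{P_x^\circ}\lambda-m\Big)-\frac{\sigma m}{\lambda v}\int_{Q_j}\xi_z\,dz\Big\}.$$
After centring, the errors sum to $o_P(\sqrt M)$ by (4.5).

Sum the display over $j$, centre it, and divide by $\sqrt M$. The expressions multiplying $1-2/p$ and $2/p$ both become $\eta(D)$, except that the indicators of $D$ are replaced by bounded cutoffs. Away from a boundary layer of volume $o(V)$, these cutoffs agree with the indicators for single points. For pairs they differ by $O(|x-y|/r)$. Since $|x|\,|\psi(x)|\lesssim(1+|x|)^{-s}$, Lemma 2.3 shows that the differences have variance $o(1)$. This proves (a).

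(b) By (4.3), all moments of $Y_j$ are bounded. Let $(\xi,\eta)$ and $(\xi',\eta')$ be the Gaussian limits for two balls with overlap $\gamma$. Exponential tilting gives $\mathbb E\,e^{\beta_0\xi}(\eta+\beta_0\mu)=0$ and
$$\mathbb E\,e^{\beta_0(\xi+\xi')-\beta_0^2}(\eta+\beta_0\mu)(\eta'+\beta_0\mu)^\top=e^{\beta_0^2\gamma}\{\gamma\Gamma+\beta_0^2\gamma^2\mu\mu^\top\}.$$
Uniform integrability and the summable covariance bound behind (4.5) now give $M^{-1}\operatorname{Var}\sum Y_j\to\Gamma(\beta_0)$.

We finish with Jenish and Prucha (2009, Corollary 1). It gives asymptotic normality of sums of a centred array on $\mathbb Z^d$ under the following conditions:

- the fifth moments are bounded;
- the variance is of the order of the number of sites;
- the mixing coefficients at distance $k$ are $O(k^{-2d-c})$ among at most four sites, and $O(k^{-d-c})$ between one site and an arbitrary set.

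The mixing conditions hold because $s>d$. Apply the result to each linear combination of coordinates with positive limiting variance. The other combinations tend to zero in $L^2$. ∎

### 4.2 Loss of the parametric rate

**Theorem 4.2.** *Assume (3.1), $\beta\to\infty$ and $\limsup p/p_c\le1$. If $b\ne0$, then*
$$\log\big(\sqrt V\,|\hat\alpha^{(p)}-\alpha_0|\big)=\frac{\beta^2}2-\Big(\beta-\frac h2\Big)_+^2+o_P(\beta^2).$$
*The upper bound also holds if $b=0$.*

**Proof.** Here $\theta\in[1,\infty]$. Lemma 3.2(a) and Markov's inequality give $\sum\Pi_j\le Me^{o_P(\beta^2)}$. Lemma 3.2(c), with $a\uparrow1$, gives the reverse inequality. By (4.1), we must show that
$$\Big|\sum_jY_j\Big|=\sqrt M\exp\{\beta^2(\kappa+o_P(1))\},\qquad \kappa=\max_{0\le a\le\theta}\Big(a-\frac12-\frac{a^2}4\Big).$$

*Upper bound.* Let $\xi_j^*=\sup_{Q_j}(\xi_z)_+$ and $\eta_j^*=\sup_{Q_j}|\eta_z|$. Fix a small $\varepsilon>0$ and let $i_0=\lceil(1+\varepsilon)h\rceil$. With probability tending to one, every $\mathcal G_j$ holds and every $\xi_j^*<i_0$. Put
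$$Y_j^{il}=Y_j\,1\{\mathcal G_j,\ \lfloor\xi_j^*\rfloor=i,\ \lfloor\eta_j^*\rfloor=l\}.$$
By (4.3), $|Y_j^{il}|\le y_{il}:=A(\beta+l)e^{\beta(i+1)-\beta^2/2}$. For $i<i_0$ and any fixed $\varepsilon'>0$, Lemma 3.2 gives
$$\pi_i:=\mathbb P(\xi_j^*\ge i)\lesssim e^{-(1-\varepsilon')i^2/2},\qquad \pi_l':=\mathbb P(\mathcal G_j,\eta_j^*\ge l)\lesssim e^{-cl^2}.$$

The event $\{\xi^*_j\ge i\}$ is increasing. Fix $\vartheta\in(d/2s,1/2)$. For cells at index distance $k\ge4$, mixing and negative association bound the covariance of the variables $Y^{il}_j$ by a constant times
$$y_{il}^2\min(k^{-2s},\pi_i^2,\pi_l')\le y_{il}^2\,k^{-2s\vartheta}\,\pi_i\,(\pi_l')^{1/2-\vartheta}.$$
This is summable over the lattice. For nearer cells, use the bound $y_{il}^2\pi_i^{1-\varepsilon'}(\pi'_l)^{\varepsilon'}$. The triangle inequality in $L^2$ now bounds the standard deviation of $\sum_j\sum_{i<i_0}\sum_lY_j^{il}$ by a constant times
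$$\sqrt M\sum_{i<i_0}\sum_ly_{il}\,e^{-(1-2\varepsilon')i^2/4-c'l^2},$$
where $c'>0$ depends on $\varepsilon'$. For $\varepsilon'$ small compared with $\varepsilon$, this is at most $\sqrt M\exp\{\beta^2(\kappa+A\varepsilon+o(1))\}$.

Since $\mathbb EY_j=0$, the mean of the truncated sum is $-\sum_j\sum_{i\ge i_0}\sum_l\mathbb EY_j^{il}$, up to a negligible term. By Lemma 3.2(a), the bounds on these terms decrease geometrically in $i$, and $Me^{-(1-2\varepsilon')i_0^2/2}\le1$. The modulus of the mean is thus at most
$$e^{\beta i_0-\beta^2/2+O(\beta)}=\sqrt M\,e^{(1+\varepsilon)\beta h-\beta^2/2-h^2/4+O(\beta)}.$$
This obeys the same bound as the standard deviation. Let $\varepsilon\downarrow0$.

*Lower bound.* We create conditional independence by thinning. Choose $\varrho\in(\lambda\|f_{\alpha_0}\|_\infty,1)$. Realize $X$ by retaining each point of a DPP $\tilde X$ with kernel $\lambda C/\varrho$ independently with probability $\varrho$.

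For $j\in\mathcal J$, call $Q_j\oplus r$ a *core*, and call the cells within index distance three of $j$ (in the maximum norm) its *block*. Let $\mathcal H$ be generated by $\tilde X$ and the retention marks outside the cores. Let $\Xi_j$ be the sum of $\mu^\top Y_i$ over the block of $j$. Given $\mathcal H$, the variables $\Xi_j$ are independent, and $\mu^\top\sum_iY_i-\sum_j\Xi_j$ is constant.

Redraw all marks in the cores, and denote the resulting quantities by primes. Then $X'$ has the law of $X$, and $\Xi_j'$ is a conditionally independent copy of $\Xi_j$.

Let $z_j$ be the centre of the cube $Q_j'$ from Lemma 3.2(c). The ball $B_{z_j}$ lies in a core, so for every $z$,
$$\operatorname{Cov}(N_{z_j},N_z')=\lambda\varrho\,|B_{z_j}\cap B_z|-\lambda^2\int_{B_{z_j}}\int_{B_z}C(x-y)^2\,dx\,dy .$$
Hence $\operatorname{Cov}(\xi_{z_j},\xi'_z)\le\rho+o(1)$, where $\rho=1-\lambda(1-\varrho)/\sigma^2\in[0,1)$.

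Fix $a\in(0,\min(2,\theta))$ with $a\ne1$, and a small $\varepsilon>0$. Call $j\in\mathcal J$ *bad* if one of the following occurs for some $z$ in its block.

1. $\xi_z\ge(a+\varepsilon)\beta$.
2. $\xi_z\ge(a-\varepsilon)\beta$ and $|\zeta_z|\ge|\mu|\,|a-1|\,\beta/2$.
3. $\xi_{z_j}\ge a\beta$ and $\xi'_z\ge(a-\varepsilon)\beta$.
4. $|\eta_z|+|\eta_z'|\ge A\beta$, or the event $\mathcal G_i$ of the cell containing $z$ fails for $X$ or for $X'$.

For small $\varepsilon$, each case has probability at most $\exp\{-\beta^2(a^2/2+\varepsilon_1)\}$, for some $\varepsilon_1>0$. Cases 1, 2 and 4 follow from Lemma 3.2. For case 3, apply Lemma 2.3(a) to $\xi_{z_j}+\xi'_z$ on a finite grid of $z$, and use (3.3) for $\xi'$. The resulting exponent is $(2a-\varepsilon)^2/\{4(1+\rho)\}$, which exceeds $a^2/2$.

By Markov's inequality, the bad indices are a negligible fraction of those counted in Lemma 3.2(c). Take one of the counted indices that is not bad, and use (4.3) and (4.4).

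- Where $\xi_z\ge(a-\varepsilon)\beta$, the quantity $\mu^\top(\eta_z+\beta\mu)$ has constant sign and modulus of order $\beta$. This region contains $Q'_j$, so it contributes at least $\exp\{\beta^2(a-\frac12-o(1))\}$ in modulus to $\Xi_j$.
- The rest of $\Xi_j$, and the whole of $\Xi_j'$, are at most $\exp\{\beta^2(a-\varepsilon-\frac12+o(1))\}$ in modulus.

Therefore $|\Xi_j-\Xi_j'|>x:=\exp\{\beta^2(a-\frac12-\varepsilon)\}$. The conditional Markov inequality now shows that, with probability tending to one,
$$\mathcal N:=\sum_{j\in\mathcal J}\mathbb P(|\Xi_j-\Xi_j'|>x\mid\mathcal H)\ge M\exp\{-\beta^2(a^2/2+\varepsilon)\}.$$

By the Kolmogorov–Rogozin inequality (Rogozin, 1961), the conditional probability that $\sum\Xi_j$ lies in any given interval of length $y\ge x$ is at most $Ay/(x\sqrt{\mathcal N})$. Take
$$y=\sqrt M\exp\Big\{\beta^2\Big(a-\frac12-\frac{a^2}4-2\varepsilon\Big)\Big\}.$$
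For small $\varepsilon$ we have $y\ge x$, because $a<\theta$. It follows that $\mathbb P(|\mu^\top\sum Y_j|\le y/2)\to0$. Let $\varepsilon\downarrow0$ and $a\uparrow\min(2,\theta)$. ∎

### 4.3 Bias beyond the critical order

**Theorem 4.3.** *Under (3.1),*
$$\hat\alpha^{(p)}-\alpha_0=\frac{(p-p_c)_+}{v}\,b+o_P\Big(\frac{p+p_c}v\Big).$$

**Proof.** We must show that $\sqrt v(\hat\alpha^{(p)}-\alpha_0)=(\beta-h)_+\mu+o_P(\beta+h)$. If $\theta>1$, the left side tends to zero, by Theorem 4.1 or the upper bound in Theorem 4.2.

If $\beta>\ell^2$, then (4.2) equals $\beta\mu+o(\beta)$ uniformly in $x$ on $\bigcap\mathcal G_j$, and the claim follows. We may therefore assume $\beta\le\ell^2$ and $\theta\le1$.

By (4.3), the ratio in (4.1) is, up to $o_P(\beta)$, the average of $\eta_z+\beta\mu$ over $D$ with weights $w_z$. Lemma 3.2(a) gives $\sup_D|\eta_z|=O_P(h)$. This settles the case $\theta=0$.

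Let $\theta\in(0,1]$. Lemma 3.2(c), with $a\uparrow\theta$, gives
$$\frac1v\int_Dw_z\,dz\ge\exp\{\beta^2(\theta-\tfrac12-o_P(1))\}.$$
Fix $\varepsilon\in(0,\theta)$. By Lemma 3.2(a), the part of this integral over $\{\xi_z\le(\theta-\varepsilon)\beta\}$ has expectation at most
$$M\exp\{-\beta^2(\tfrac12(1-\theta+\varepsilon)^2-o(1))\}\le\exp\{\beta^2(\theta-\tfrac12-\tfrac12\varepsilon^2+o(1))\}.$$
That part is negligible, even after multiplication by $O_P(\beta)$.

Now use Lemma 3.2(a) and (b) with a union bound over the cells. With probability tending to one, every remaining $z$ satisfies $|\xi_z-\theta\beta|\le\varepsilon\beta$ and $|\zeta_z|\le A\sqrt\varepsilon\,\beta$. By (4.4), the weighted average is then $(1-\theta)\beta\mu+O(\sqrt\varepsilon\,\beta)$. Let $\varepsilon\downarrow0$. ∎

**Corollary 4.4.** *Assume (3.1) and $b\ne0$. Then $\sqrt V(\hat\alpha^{(p)}-\alpha_0)$ is tight if and only if $p=O(\sqrt v)$. In that case, every subsequential limit is centred normal with covariance at least $\Gamma$, the covariance of the pairwise estimator.*

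**Proof.** If $\beta\to\infty$, tightness fails by Theorem 4.2 when $\theta\ge1$, and by Theorem 4.3 when $\theta<1$. If $\beta$ is bounded, use Theorem 4.1 and $\Gamma(\beta_0)\succeq(\int\gamma e^{\beta_0^2\gamma})\,\Gamma\succeq\Gamma$. ∎

**Remark 4.5.** Let $\hat\lambda=N(D)/V$. By (3.2) and Theorem 4.1(a), the limiting normal law of $\sqrt V(\hat\lambda-\lambda,\hat\alpha^{(2)}-\alpha_0)$ has off-diagonal covariance $-\lambda b$. The bias at high orders is thus determined by the joint behaviour of the two steps of the pairwise procedure.

## 5 Examples

Consider the three families simulated by Fujimori et al. (2019), in any dimension:
$$C^G(x)=e^{-|x|^2/\alpha^2},\qquad C^L(x)=e^{-|x|/\alpha},\qquad C^C(x)=(1+|x|^2/\alpha^2)^{-\nu-d/2}.$$
The scale $\alpha$ ranges over a compact interval of $(0,\infty)$. The shape $\nu>0$ is either known or a second parameter in such an interval.

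**Proposition 5.1.** *If $\lambda\|f_{\alpha_0}\|_\infty<1$, each family satisfies Assumption 2.1 and has $b\neq0$. When the scale is the only parameter, $b>0$.*

**Proof.** Conditions (i), (ii) and (iv) are immediate. For the Cauchy kernel, take $d<s<d+2\min\nu$.

For (iii), the left side is at most $\int|P_a|^2|\partial^jf_\alpha|$. The Laplace spectral density is proportional to $\alpha^d(1+4\pi^2\alpha^2|\omega|^2)^{-(d+1)/2}$. Hence $|\partial^jf_\alpha|\lesssim f_\alpha$, which suffices.

For the other two families,
$$|\partial^jf_\alpha(\omega)|\lesssim(1+|\omega|)^Af_\alpha(\omega)\lesssim e^{-c|\omega|}.$$
In the Cauchy case this follows by differentiating $f_\alpha(\omega)\propto\int_0^\infty u^{\nu-1}e^{-\alpha^2u-\pi^2|\omega|^2/u}\,du$, which inserts powers of $u$ and $\log u$. Split $\int|P_a|^2|\partial^jf_\alpha|$ at $|\omega|=A(\#S)^2$. Use the first bound on the inner part, and use (2.2) with the exponential bound on the outer part. This gives (iii).

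Each kernel has the form $\phi(|x|^2)$, where $\phi$ is strictly convex and log-convex with $\phi(0)=1$. Log-convexity gives $\phi(y+y')\ge\phi(y)\phi(y')$. For $x\ne0$,
$$(C*C)(x)=\int C(y)\,\frac{C(y+x)+C(y-x)}2\,dy>\int C(y)\,\phi(|y|^2+|x|^2)\,dy\ge c_2C(x).$$
The scale component of $\psi$ is negative. By (2.1), the scale component of $Hb$ is therefore positive. ∎

Two cases can be evaluated explicitly. For the Laplace kernel on the line, $c_2C-C*C=-|x|C$, which gives $b=\alpha_0^2$. For the Gaussian kernel in the plane, with $\zeta$ denoting Riemann's function,
$$b=\frac{\pi\alpha_0^3}{\zeta(3)-1}\sum_{k\ge0}\Big\{\frac1{(2k+7/2)^2}-\frac1{(2k+4)^2}\Big\}\approx0.463\,\alpha_0^3 .$$

In all three families, orders beyond the critical one overestimate the scale when it is the only parameter. Corollary 4.4 also applies to joint estimation of the Cauchy scale and shape. For the ranges and orders in (3.1), no order improves asymptotically on pairs.
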